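\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Diso}{\Delta_p^{\mathrm{iso}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The Exact Recovery Threshold of $p$-Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $p$-spectral clustering method partitions a graph by repeatedly thresholding the second eigenvector of the graph $p$-Laplacian. The case $p=2$ is classical spectral bisection, and smaller $p$ is observed to give better cuts. We determine when the method finds the minimum ratio cut. Given a partition, let $r$ be the largest inter-cluster degree divided by the smallest algebraic connectivity of a cluster. Boedihardjo, Deng and Strohmer proved that the partition is optimal if $r<1/2$, and that linear spectral clustering finds it if $r\lesssim1/\ln n$. We show that these two conditions are the ends of a single law. For $k\le n^{1/5}$ clusters of arbitrary sizes, the worst-case recovery threshold has order $(k\ln n)^{1-p}$, uniformly in $1<p\le2$. For two clusters it equals $(c_p+o(1))(\ln n)^{1-p}$, where $c_p$ is given by an explicit variational formula, $c_2=4\ln2$, and $c_p\to1/2$ as $p\to1$. This follows from the exact error exponent: with no randomness in the graph, the best level set misclassifies a fraction $\exp(-(1+o(1))(c_p/r)^{1/(p-1)})$ of the vertices in the worst case. Finally we give a variant that uses only linear eigenvectors and convex minimization. For $p=1+O(1/\ln\ln n)$ it succeeds whenever $r$ is below an absolute constant.
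\end{abstract}

\section{Introduction}\label{s:intro}
Dividing a graph into a prescribed number of weakly connected pieces is a basic task in data analysis. Let $G$ be an undirected graph on a set $V$ of $n$ vertices, with weights $w_{xy}\ge0$ and Laplacian $L$. The quality of a partition $\{V_i\}_{i=1}^k$ is often measured by
\[
\mathrm{RatioCut}\big(\{V_i\}_{i=1}^k\big)=\sum_{i=1}^k\frac1{|V_i|}\sum_{x\in V_i,\,y\notin V_i}w_{xy}.
\]
Minimizing this quantity is NP-hard, so one solves a continuous problem and rounds its solution. For $1<p\le2$ and nonconstant $f\in\mathbb R^V$ let
\[
\E_p(f)=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)|^p,\qquad R_p(f)=\frac{\E_p(f)}{\min_{c\in\mathbb R}\|f-c\|_p^p}.
\]
A \emph{second eigenvector} is a minimizer of $R_p$, shifted so that the minimum in the denominator is attained at $c=0$. Put $\varphi(t)=\sign(t)|t|^{p-1}$ and define the graph $p$-Laplacian by
\[
\Delta_pf(x)=\sum_yw_{xy}\,\varphi\big(f(x)-f(y)\big).
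\]
The first-order conditions for a second eigenvector are \cite{Amg,BH}
\begin{equation}\label{eq:eig}
\Delta_pf=\nu\,\varphi(f),\qquad\sum_x\varphi(f(x))=0,\qquad\nu=\min R_p .
\end{equation}
For $p=2$ this is the Fiedler vector of $L$. B\"uhler and Hein \cite{BH} proposed to split the graph recursively along level sets of $f$, and found in experiments that the cuts improve as $p$ decreases. Algorithm~\ref{alg:p} shows the method. In \cite{BH} the part and the level set are selected by their cut values. We use simpler rules, but all our lower bounds hold for every rule.

\begin{algorithm}[h!]
\caption{$p$-spectral clustering}\label{alg:p}
\begin{algorithmic}[1]
\State {\bf Input:} the weights, the number of clusters $k$ and the exponent $p$. Start from the single part $V$.
\State Among the parts with at least two vertices, choose $S$ such that the induced subgraph $G[S]$ has the smallest algebraic connectivity. If $G[S]$ is disconnected, split off a component and go to step 5.
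\State Compute a second eigenvector $f$ of the $p$-Laplacian of $G[S]$.
\State Sort the entries of $f$ and split $S$ at the largest gap between consecutive entries.
\State Return to step 2 until there are $k$ parts.
\end{algorithmic}
\end{algorithm}

Boedihardjo, Deng and Strohmer \cite{BDS} measure how pronounced a partition is by one number. Let $L_i$ be the Laplacian of $G[V_i]$, and set
\begin{equation}\label{eq:r}
\delta=\max_i\max_{x\in V_i}\sum_{y\notin V_i}w_{xy},\qquad\lambda=\min_i\lambda_2(L_i),\qquad r=\frac\delta\lambda .
\end{equation}
They prove that \emph{a partition with $r<1/2$ is the unique minimizer of the ratio cut} \cite[Theorem 2.2]{BDS}. They also prove that linear spectral clustering finds it when $r\lesssim1/\ln n$, with a constant depending on $k$ and on the balance of the clusters, and they ask whether a constant bound on $r$ is enough.

This paper answers the following question for the whole family of relaxations: what is the largest $r$ for which the second eigenvector is guaranteed to reveal the minimum ratio cut, and how much is gained by lowering $p$?

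\subsection{Related work}
The closest work is \cite{BDS}. Its parameter comes from Ling and Strohmer \cite{LS}, whose semidefinite relaxation is exact for $r<1/4$. For $p<2$ the known guarantees are of Cheeger type. Some level set of the second eigenvector has edge expansion at most $p\,d^{1-1/p}h^{1/p}$, where $h$ is the optimum and $d$ the maximum degree \cite{Amg,BH}; see \cite{TH} for higher eigenvalues and \cite{HB,PSVY} for numerical methods. Such bounds control the value of the cut up to a factor. To our knowledge no exact recovery threshold was known for any $p\in(1,2)$.

For $p=2$, higher-order Cheeger inequalities \cite{LOT} are now known in sharp form \cite{Li}. The deterministic analyses in \cite{PSZ,MS} bound the error by a power of an averaged version of $r$. Exponential error rates and sharp thresholds are familiar from random models \cite{AFWZ}, where they come from independence of the edges. Here they come from the spectral gap of the clusters alone. Guattery and Miller \cite{GM} gave the classical graphs on which spectral bisection performs badly. In our examples it fails although $r\to0$.

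Our upper bounds use two classical tools: Stampacchia's iteration over level sets \cite{Sta}, and exponential test functions in the manner of Agmon \cite{Agm} and Gromov and Milman \cite{GrM}. Our lower bounds use tree-like appendages of logarithmic depth, on which small perturbations accumulate. A similar effect makes mixing times sensitive to edge weights \cite{DP}. The algorithm of Section~\ref{s:main3} is a randomized $p$-Laplacian form of threshold dynamics \cite{MBO,MKB}, and is related to flow-based improvement of cuts \cite{AL,FWY}.

\subsection{Notation}
Throughout, $1<p\le2$ and
\[
q=p-1,\qquad\alpha=1/q .
\]
We assume that $k\ge2$, that every cluster has at least two vertices and that $\lambda>0$. Eigenvalues of symmetric matrices are listed in increasing order. We write $t_+=\max\{t,0\}$ and $\osc f=\max f-\min f$, and $\ones_S$ is the indicator vector of $S$. A \emph{level set} of $f$ is a set $\{f>s\}$. A \emph{median} of $f$ is a number $m$ such that $\{f>m\}$ and $\{f<m\}$ each contain at most half of the vertices. A set \emph{splits} a cluster if it contains some but not all of its vertices. Finally, $\Diso$ is the $p$-Laplacian of $G$ with the inter-cluster edges removed.

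\section{Main results}\label{s:main}
\subsection{The order of the threshold for any number of clusters}\label{s:main1}
The logarithm in \cite{BDS} comes from an $\ell^\infty$ bound for the inverse of a graph Laplacian. We begin with its nonlinear counterpart. Only the ordinary algebraic connectivity enters, and the degrees may be arbitrary. All theorems are proved in Section~\ref{s:proofs}.

\begin{theorem}\label{thm:linf}
Let $G$ be a connected graph on $n\ge2$ vertices and let $m$ be a median of $f\in\mathbb R^V$. Then
\[
\|f-m\|_\infty\le\left(\frac{4\|\Delta_pf\|_\infty}{\lambda_2(L)}\right)^{\alpha}\log_2n .
\]
\end{theorem}

The perturbation is raised to the power $\alpha$ and the logarithm is not. This is the source of the gain for $p<2$.

\begin{theorem}\label{thm:upper}
Suppose that a partition $\{V_i\}_{i=1}^k$ satisfies
\[
r<\tfrac1{12}\,(4k\log_2n)^{1-p}.
\]
Then Algorithm~\ref{alg:p} outputs this partition, which is the unique minimum ratio cut.
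\end{theorem}

Nothing is assumed about the balance of the clusters. The dependence on each of $k$, $n$ and $p$ is optimal up to an absolute constant.

\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $n_0$ with the following property. For all $1<p\le2$, $k\ge2$ and $n\ge\max\{k^5,n_0\}$ there is a connected graph on $n$ vertices, with $k$ clusters whose sizes differ by at most one, such that
\[
r\le C\,(k\ln n)^{1-p}
\]
and every nonempty proper level set of every second eigenvector splits a cluster.
\end{theorem}

Thus the threshold is bounded away from zero exactly when $p-1=O(1/\ln(k\ln n))$. For instance, with $p=1+1/\log_2(4k\log_2n)$, Algorithm~\ref{alg:p} succeeds whenever $r<1/24$.

\subsection{The exact threshold and error exponent for two clusters}\label{s:main2}
Let $k=2$. We measure the quality of $f$ by the number of vertices that its best level set misclassifies,
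\[
\err(f)=\min_{s\in\mathbb R}\ \min_{i=1,2}\ \big|\{f>s\}\,\triangle\,V_i\big| .
\]
The answer involves two constants. The first is
\begin{equation}\label{eq:kappa}
\kappa_p=\sup_{\ell>0}\frac{\tanh(\ell/4)^\alpha}{\ell}.
\end{equation}
For the second, let $\mathcal P$ be the set of triples $(a,b,\mu)$ of nonnegative numbers with $a+b=1$ and $\mu\max\{a,b\}\le1$. For such a triple and $-b\le z\le a$ put
\begin{equation}\label{eq:v}
v_1(z)=\big((z+b)^q-\varphi(\mu z)\big)^\alpha+\mu z,\qquad
v_2(z)=\big((a-z)^q+\varphi(\mu z)\big)^\alpha-\mu z .
\end{equation}
The constraint on $\mu$ makes both bases nonnegative. We have $v_1(z)\ge\mu z$ if $\mu z>0$, and $v_1(z)\ge z+b$ otherwise. So $v_1>0$ on $(-b,a]$, and likewise $v_2>0$ on $[-b,a)$. Let one point move down from $a$ with speed $v_1$, and another move up from $-b$ with speed $v_2$. They meet inside $(-b,a)$ at the time
\begin{equation}\label{eq:tau}
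\tau^*(a,b,\mu)=\min_{-b<z<a}\max\left\{\int_z^a\frac{d\zeta}{v_1(\zeta)},\ \int_{-b}^z\frac{d\zeta}{v_2(\zeta)}\right\}.
\end{equation}
Define
\[
T_p=\inf_{\mathcal P}\tau^*,\qquad c_p=\left(T_p/\kappa_p\right)^{p-1}.
\]
Since $v_1,v_2\le2^\alpha$, we have $T_p\ge2^{-\alpha-1}$.

\begin{theorem}\label{thm:exponent}
Fix $1<p\le2$ and $0<\eps<1$. For all sufficiently small $\rho>0$ the following hold.
\begin{enumerate}[(a)]
\item For every $n$, every graph with two clusters and $r\le\rho$, and every second eigenvector $f$,
\[
\err(f)\le n\exp\big(-(1-\eps)(c_p/\rho)^\alpha\big).
\]
\item For every $n\ge\exp((1+\eps)(c_p/\rho)^\alpha)$ there is a connected graph with two clusters and $r\le\rho$ for which every second eigenvector satisfies
\[
\err(f)\ge n\exp\big(-(1+\eps)(c_p/\rho)^\alpha\big).
\]
\end{enumerate}
\end{theorem}

The usual rounding for two clusters is the \emph{sweep}, which returns the level set with the smallest ratio cut. If $r<1/2$, it returns the minimum ratio cut if and only if $\err(f)<1$. Applying Theorem~\ref{thm:exponent} with $\eps/2$ and $\rho=(1\mp\eps)c_p(\ln n)^{1-p}$ gives the threshold.

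\begin{corollary}\label{cor:threshold}
Fix $1<p\le2$ and $0<\eps<1$, and let $n$ be large. If two clusters satisfy $r\le(1-\eps)c_p(\ln n)^{1-p}$, then the sweep finds the minimum ratio cut. There are graphs with $r\le(1+\eps)c_p(\ln n)^{1-p}$ whose minimum ratio cut is not a level set of any second eigenvector.
\end{corollary}

The constant is easy to evaluate at both ends of the range.

\begin{example}
Let $p=2$. Then $\kappa_2=1/4$, $v_1=z+b$ and $v_2=a-z$. Hence $\tau^*=\ln2$ on all of $\mathcal P$, and $c_2=4\ln2$. Spectral bisection therefore has the exact threshold $(4+o(1))/\log_2n$, and its worst-case fraction of misclassified vertices is $16^{-(1+o(1))/r}$. The Davis--Kahan theorem gives only $O(r^2)$.
\end{example}

\begin{example}
Let $p\to1$. Then $\kappa_p^q=\sup_\ell\ell^{-q}\tanh(\ell/4)\to1$. Take $(a,b,\mu)=(0,1,1)$ and write $y=-z$. We get $v_2=y$, and the arithmetic-geometric mean inequality gives
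\[
v_1\ge2^\alpha\sqrt{y(1-y)}-y\ge2^{\alpha-1}\sqrt{y(1-y)}\qquad\text{for }y\le1-4^{1-\alpha}.
\]
Choosing $y=1-4^{1-\alpha}$ in \eqref{eq:tau} shows that $2^{-\alpha-1}\le T_p\le\pi2^{1-\alpha}$ for $\alpha\ge2$. Hence $c_p\to1/2$, which is the optimal constant in the certificate of \cite{BDS}.
\end{example}

Here is an informal reading of the formula. The eigenvector is close to $a$ on most of $V_1$ and close to $-b$ on most of $V_2$, and its eigenvalue is about $\mu^qr$. Time $\tau$ describes the most extreme $n\exp(-\tau/(\kappa_pr^\alpha))$ vertices. The eigenvalue pushes their values away from zero, which stretches the range by $e^{\mu\tau}$. The inter-cluster edges pull them towards the far end of the stretched range. After dividing by $e^{\mu\tau}$, the lowest values in $V_1$ and the highest values in $V_2$ approach each other with speeds at most $v_1$ and $v_2$. Recovery is exact if the vertices run out before the two meet.

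\subsection{A convex variant whose guarantee does not depend on $k$}\label{s:main3}
Algorithm~\ref{alg:p} has two drawbacks. Step 3 is a nonconvex problem, and a single level set must avoid all $k$ clusters at once. Both can be removed by thresholding a few times at random. Let
\[
\theta=\tfrac16\,\lambda_{k+1}(L)\,(40\log_2n)^{1-p}.
\]

\begin{algorithm}[h!]
\caption{Replacement for steps 3 and 4 of Algorithm~\ref{alg:p}}\label{alg:mbo}
\begin{algorithmic}[1]
\State Compute a Fiedler vector $u$ of $G[S]$ and set $B=\{u>0\}$.
\State Let $f$ minimize the convex function $\E_p(f)+\theta\|f-\ones_B\|_p^p$ on $G[S]$.
\State Draw $s$ uniformly from $[0.45,0.55]$ and replace $B$ by $\{f>s\}$.
\State After $t$ rounds of steps 2 and 3, split $S$ into $B$ and $S\setminus B$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mbo}
If a partition satisfies $r\le\frac1{42}(40\log_2n)^{1-p}$, then the modified algorithm outputs it with probability at least $1-k^22^{-t}$.
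\end{theorem}

Step 2 is an $\ell^p$ regression problem, for which fast high-accuracy methods exist \cite{AKPS}. With $p=1+1/\log_2(40\log_2n)$ the condition is $r\le1/84$, for every $n$, every $k$ and all cluster sizes.

\section{Discussions}\label{s:discussion}
We return to the questions raised in \cite{BDS}.
\begin{itemize}[leftmargin=*]
\item {\bf Is a constant bound on $r$ enough?} Not for any fixed $p>1$, by Corollary~\ref{cor:threshold}. This includes the algorithm of \cite{BDS}, since for $k=2$ both the bisector and the k-means optimum are level sets of the Fiedler vector. A constant bound, independent of $k$ and of the sizes, becomes enough once $p$ tends to $1$ slowly (Theorems~\ref{thm:upper} and~\ref{thm:mbo}).
\item {\bf Is the logarithm needed in the two-to-infinity bound?} Yes. Take $p=k=2$ in Theorem~\ref{thm:lower}. Without inter-cluster edges, the eigenmap consists of two points at distance at least $2/\sqrt n$. With them, the clusters are not linearly separated. So after any orthogonal alignment some row has moved by at least $1/\sqrt n\gtrsim r\ln n/\sqrt n$.
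\item {\bf What does imbalance cost?} The bound of \cite{BDS} deteriorates as the clusters become unbalanced. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that imbalance changes the threshold of Algorithm~\ref{alg:p} by at most a constant factor.
\end{itemize}

Our results have three limits. The exact constant is determined only for two clusters and fixed $p$. The lower bounds use weighted graphs, and we do not know whether unweighted graphs attain the same constant. Finally, above the threshold Theorem~\ref{thm:exponent} describes the best level set, and we do not claim that the sweep selects it.

\section{Proofs}\label{s:proofs}
We use three elementary facts. The first is summation by parts:
\begin{equation}\label{eq:parts}
\langle\Delta_pf,h\rangle=\sum_{\{x,y\}}w_{xy}\,\varphi\big(f(x)-f(y)\big)\big(h(x)-h(y)\big).
\end{equation}
Second, if $h$ vanishes outside a set $S$, then by the Cauchy--Schwarz inequality
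\begin{equation}\label{eq:poincare}
\E_2(h)\ge\lambda_2(L)\Big(\|h\|_2^2-\frac1n\big(\textstyle\sum_xh(x)\big)^2\Big)\ge\lambda_2(L)\Big(1-\dfrac{|S|}n\Big)\|h\|_2^2 .
\end{equation}
Third, if $V_i$ is a smallest cluster, then $\E_p(\ones_{V_i})\le\delta|V_i|$ and $\min_c\|\ones_{V_i}-c\|_p^p\ge2^{-q}|V_i|$. Hence
\begin{equation}\label{eq:nu}
\nu\le2\delta\qquad\text{and}\qquad\lambda_2(L)\le2\delta .
\end{equation}
This also holds for the subgraph induced on any union of at least two clusters. Note that $\|f\|_\infty\le\osc f$ for a second eigenvector, since it changes sign.

\subsection{Proofs for Section~\ref{s:main1}}
\begin{proof}[\bf Proof of Theorem~\ref{thm:linf}]
Put $g=\|\Delta_pf\|_\infty$ and $d=(4g/\lambda_2(L))^\alpha$. If $g=0$ then $f$ is constant, so assume $g>0$. For $j\ge0$ let
\[
S_j=\{f>m+jd\},\qquad h=\min\big\{1,\ (f-m-jd)_+/d\big\}.
\]
The function $h$ vanishes outside $S_j$ and equals $1$ on $S_{j+1}$. It is nondecreasing in $f$, and $|h(x)-h(y)|\le\min\{1,|f(x)-f(y)|/d\}$. Since $p\le2$ and $|S_j|\le n/2$, \eqref{eq:parts} and \eqref{eq:poincare} give
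\[
g|S_j|\ge\langle\Delta_pf,h\rangle\ge d^q\E_p(h)\ge d^q\E_2(h)\ge\tfrac12d^q\lambda_2(L)|S_{j+1}|=2g|S_{j+1}| .
\]
So $|S_j|\le n2^{-j-1}$, and $S_j$ is empty for $j=\lfloor\log_2n\rfloor$. The same argument applies to $-f$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:upper}]
We show by induction that every part is a union of clusters. While there are fewer than $k$ parts, one of them contains at least two clusters. By \eqref{eq:nu} its algebraic connectivity is at most $2\delta<\lambda$. So the part $S$ chosen in step 2 is not a single cluster. If $G[S]$ is disconnected, its components are unions of clusters.

Otherwise normalize $\osc f=1$. By \eqref{eq:eig} and \eqref{eq:nu}, $\|\Diso f\|_\infty\le\nu+\delta\le3\delta$ on $S$. Theorem~\ref{thm:linf} shows that the values of $f$ on each cluster lie in an interval of length at most
\[
2(12r)^\alpha\log_2n<\frac1{2k}.
\]
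These intervals cover less than half of $[\min f,\max f]$, and the remainder has at most $k-1$ components. So the largest gap exceeds $1/(2k)$, and cutting there splits no cluster. After $k-1$ splits the parts are the clusters. They form the unique minimum ratio cut because $r<1/2$.
\end{proof}

Both lower bounds use the following construction. A \emph{model} is a weighted graph whose nodes carry positive integer masses and are divided into clusters. Each cluster consists of a \emph{root} and some \emph{tails}. A tail is a path of nodes $1,\dots,J$, with masses $m_1,\dots,m_J$, attached to the root, which we call node $0$. Its edge $\{j-1,j\}$ has weight $Am_j$, where $A>1$. Its node $j\ge1$ has exactly one inter-cluster edge, of weight $\gamma\rho m_j$, where $\gamma\in(0,1]$ depends only on the tail. Roots may also be joined to each other. We require that
\begin{enumerate}[(M1)]
\item the inter-cluster weight at each node is at most $\rho$ times its mass;
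\item $m_j\le(1-A^{-1/2})^2m_{j-1}$ for $2\le j\le J$ in every tail.
\end{enumerate}
For $H\ge1$, the graph $G_H$ is obtained by replacing each node of mass $m$ with a clique on $m$ vertices whose edges have weight $H$. The weight of each edge of the model is spread evenly over the pairs of vertices in the two corresponding cliques.

\begin{lemma}\label{lem:model}
The graph $G_H$ has $\delta\le\rho$ and $\lambda\ge1$. As $H\to\infty$, every sequence of second eigenvectors with oscillation $1$ has a subsequence converging to a function $f$ that is constant on cliques. On the model, with $m(x)$ the mass of node $x$, it satisfies
\begin{equation}\label{eq:model}
\Delta_pf(x)=\nu\,m(x)\varphi(f(x)),\qquad\sum_xm(x)\varphi(f(x))=0,\qquad\|f\|_\infty\le\osc f=1 .
\end{equation}
Here $0\le\nu\le2\rho$, and $\nu\le R_p(u)$ for every nonconstant $u$ that is constant on cliques.
\end{lemma}
\begin{proof}
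The bound on $\delta$ is (M1). The Laplacian of a cluster preserves the space of functions that are constant on cliques, and its eigenvalues on the orthogonal complement are at least $H\ge1$. Let $h$ be constant on cliques and vanish on the root. On each tail, (M2) and the triangle inequality give
\[
\Big(\sum_jm_j(h_j-h_{j-1})^2\Big)^{1/2}\ge\Big(\sum_jm_jh_j^2\Big)^{1/2}-\Big(\sum_jm_jh_{j-1}^2\Big)^{1/2}\ge A^{-1/2}\Big(\sum_jm_jh_j^2\Big)^{1/2}.
\]
So $\E_2(h)\ge\|h\|_2^2$ within the cluster. Vanishing on the root is one linear condition, and the Courant--Fischer theorem gives $\lambda\ge1$.

The bounds on $\nu$ hold for every $H$, by \eqref{eq:nu} and minimality. Hence the energies $\E_p$ of the eigenvectors stay bounded, and their differences inside cliques tend to zero. Summing \eqref{eq:eig} over a clique cancels the edges of weight $H$. Passing to a convergent subsequence gives \eqref{eq:model}.
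\end{proof}

We call such an $f$ a \emph{limit eigenvector}. Let $f_j$ be its value at node $j$ of a tail, and $f_j'$ its value at the other end of the inter-cluster edge of that node. Summing \eqref{eq:model} over the nodes $j,\dots,J$ gives
\begin{equation}\label{eq:flux}
A\,\varphi(f_j-f_{j-1})=\sum_{l=j}^J\frac{m_l}{m_j}\Big(\nu\varphi(f_l)+\gamma\rho\,\varphi(f_l'-f_l)\Big).
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:lower}]
Let
\[
J=\big\lfloor\tfrac1{20}\log_2n\big\rfloor,\qquad\rho=2100\,(kJ)^{-q},\qquad w=\frac{\rho n}{512k}.
\]
Then $\rho\le C(k\ln n)^{-q}$ for large $n$. For each ordered pair $i\ne i'$, give cluster $i$ a tail with $m_j=4^{J-j}$, $A=4$ and $\gamma=1$, all of whose inter-cluster edges end at root $i'$. Join roots $i$ and $i+1$ by an edge of weight $w$ for $1\le i<k$. Choose the root masses so that the total mass is $n$ and the cluster masses differ by at most one.

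Since $k^44^J\le n^{9/10}$, for large $n_0$ each root has mass at least $n/(2k)$, and the inter-cluster edges of all tails together weigh at most $\rho k^24^J\le w/k\le wk^{-q}$. So (M1) and (M2) hold.

Let $f$ be a limit eigenvector, with value $z_i$ at root $i$. The function $u$ equal to $i/k$ on cluster $i$ satisfies $\E_p(u)\le2wk^{-q}$ and
\[
\min_c\|u-c\|_p^p\ge\frac n{2k}\min_c\sum_{i=1}^k(i/k-c)^2\ge\frac n{32}.
\]
Hence $\nu n\le64wk^{-q}$, and in particular $\nu\le\rho/8$. Summing \eqref{eq:model} over the first $i$ clusters gives $w|z_{i+1}-z_i|^q\le\nu n+wk^{-q}$, that is,
\begin{equation}\label{eq:gaps}
|z_{i+1}-z_i|\le65^\alpha/k .
\end{equation}
If $f$ attains its maximum at a tail node, then every term of $\Delta_pf$ there is nonnegative. So $\rho\,\varphi(f_j-f_j')\le\nu$, and $\max f\le\max_iz_i+1/8$. The same holds for the minimum, and thus $\max_iz_i-\min_iz_i\ge3/4$.

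Suppose that for some $s$ the clusters fall into two nonempty groups, with $f\le s$ on the first and $f\ge s$ on the second. Replacing $f$ by $-f$ if necessary, we may assume that $z_{i'}\ge s+1/4$ for some $i'$. Some cluster $i$ of the first group is adjacent on the path of roots to a cluster of the second group, so $s-z_i\le65^\alpha/k$ by \eqref{eq:gaps}. On the tail of the pair $(i,i')$ we have $f_l\le s$, so each bracket in \eqref{eq:flux} is at least $\rho/4-\nu\ge\rho/8$. Therefore $f_j-f_{j-1}\ge(\rho/32)^\alpha$ for all $j$, and
\[
J(\rho/32)^\alpha\le f_J-z_i\le s-z_i\le65^\alpha/k .
\]
This says $\rho\le2080(kJ)^{-q}$, a contradiction.

The existence of such a grouping is preserved under limits. So for large $H$ no second eigenvector of $G_H$ admits one, which proves the theorem.
\end{proof}

\subsection{Proofs for Section~\ref{s:main2}}
For the upper bound we construct four curves that confine the values of the eigenvector, one above and one below each cluster. Fix $(a,b,\mu)\in\mathcal P$ and put $z_1=a$, $z_2=-b$. For a sign $\sigma\in\{+,-\}$ let
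\[
F_\sigma(s,s')=\Big(\sigma\varphi(\mu s)+\big(\sigma\varphi(s'-s)\big)_+\Big)_+ .
\]
This function is continuous and nondecreasing in $\sigma s'$, and $F_\sigma(s,s')^\alpha\le C(|s|+|s'|)$ with $C$ depending only on $p$.

\begin{lemma}\label{lem:barrier}
Let $0<T<T_p$. There are $K>0$ and smooth functions $s_i^\sigma:[0,\infty)\to\mathbb R$, for $i\in\{1,2\}$ and $\sigma\in\{+,-\}$, with $s_i^\sigma(0)=z_i$ and positive speeds $\omega_i^\sigma=\sigma\dot s_i^\sigma$, such that
\begin{enumerate}[(i)]
\item $s_1^-(T)>s_2^+(T)$;
\item $\ln\omega_i^\sigma$ is Lipschitz, and $e^{-K\tau}\omega_i^\sigma(\tau)$ lies between two positive constants;
\item for all sufficiently small $\eta>0$ and all $\tau\ge0$,
\[
F_\sigma\big(s_i^\sigma(\tau),\,s_{3-i}^\sigma(\tau+\eta)\big)\le(1-\eta)\,\omega_i^\sigma(\tau)^q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le\xi\le1$ consider the system
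\begin{equation}\label{eq:system}
\sigma\dot s_i^\sigma=F_\sigma(s_i^\sigma,s_{3-i}^\sigma)^\alpha+\xi,\qquad s_i^\sigma(0)=z_i .
\end{equation}
By Peano's theorem and linear growth it has solutions on $[0,T+1]$, and they are Lipschitz uniformly in $\xi$.

Consider any solution with $\xi=0$. Until $s_1^-$ and $s_2^+$ first meet we have $s_1^+\ge a\ge s_1^->s_2^+\ge-b\ge s_2^-$. So both outer curves solve $\dot s=\mu s$, and they equal $ae^{\mu\tau}$ and $-be^{\mu\tau}$. Then $\zeta_1=e^{-\mu\tau}s_1^-\in(-b,a]$ and $\zeta_2=e^{-\mu\tau}s_2^+\in[-b,a)$ satisfy
\begin{equation}\label{eq:zeta}
\dot\zeta_1=-v_1(\zeta_1),\quad\zeta_1(0)=a,\qquad\dot\zeta_2=v_2(\zeta_2),\quad\zeta_2(0)=-b .
\end{equation}
They cannot meet before time $\tau^*\ge T_p>T$. So (i) holds for every solution with $\xi=0$. By the Arzel\`a--Ascoli theorem it also holds for a solution with some $\xi>0$.

Approximate that solution in $C^1$ by smooth curves with the same initial values, so that (i) persists and $\sigma\dot s_i^\sigma\ge F_\sigma^\alpha+\xi/2$ on $[0,T+1]$. Extend the curves to smooth monotone functions on $[0,\infty)$ that are eventually constant. Finally add $\sigma u$ to $s_i^\sigma$, where
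\[
u(\tau)=e^{K(\tau-T-1)}-e^{-K(T+1)} .
\]
Now (ii) holds. For large $K$ so does (i), because $u(T)\to0$.

To check (iii), choose $u_0\in(0,1/2)$, independent of $K$, such that shifting the curves by at most $u_0$ changes each $F_\sigma^\alpha$ by at most $\xi/4$. Suppose $u(\tau)>u_0$ and $\eta\le1/K$. Then $u(\tau+\eta)\le e(u(\tau)+1)$, so the left side of (iii) is at most $(C'u(\tau))^q$ with $C'$ independent of $K$. Since $\omega_i^\sigma\ge\dot u\ge Ku$, (iii) holds there once $K$ is large. Fix such a $K$. The set $\{u\le u_0\}$ is a compact subset of $[0,T+1]$ on which $\omega_i^\sigma\ge F_\sigma(s_i^\sigma,s_{3-i}^\sigma)^\alpha+\xi/4$. By uniform continuity, (iii) holds on it for all small $\eta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:exponent}(a)]
Suppose that there is a sequence of counterexamples with $\rho\to0$. Scale the weights so that $\lambda=1$ and $\delta\le\rho$. All $o(\cdot)$ terms refer to this sequence and are uniform over vertices and edges. Write $n_i=|V_i|$ and $n_*=\min\{n_1,n_2\}$.

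\emph{Step 1: typical values.} Let $\bar f$ equal a median $\bar f_i$ of $f|_{V_i}$ on each $V_i$. As in \cite{Mat}, apply \eqref{eq:poincare} in each cluster to $(f-\bar f)_+^{p/2}$ and $(\bar f-f)_+^{p/2}$. Since $|s^{p/2}-t^{p/2}|^2\le|s-t|^p$ for $s,t\ge0$, we get
\[
\|f-\bar f\|_p^p\le2\E_p(f)=2\nu\|f\|_p^p\le4\rho\|f\|_p^p .
\]
The constant $0$ minimizes $\|f-c\|_p$. Comparing it with the median of the larger cluster gives
\[
\|f\|_p\le\|f-\bar f\|_p+|\bar f_1-\bar f_2|\,n_*^{1/p}.
\]
So $\bar f_1\ne\bar f_2$, and we rescale $f$ to have $\bar f_1-\bar f_2=1$. Then
\begin{equation}\label{eq:typical}
\|f-\bar f\|_p^p=o(n_*),\qquad\|\bar f\|_p^p\le(1+o(1))n_* .
\end{equation}
In particular $|\bar f_i|\le1+o(1)$. Along a subsequence, $\bar f_1\to a$, $\bar f_2\to-b$ and $(\nu/\rho)^\alpha\to\mu$, where $a+b=1$ and $a,b\in[0,1]$.

Now sum \eqref{eq:eig} over $V_i$. The inter-cluster edges have total weight at most $\rho n_*$, and at most $\rho$ at each vertex. By \eqref{eq:typical} and H\"older's inequality,
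\[
\nu n_i\big(|\bar f_i|^q+o(1)\big)\le\sum_{x\in V_1,\,y\in V_2}w_{xy}\big(1+|f(x)-\bar f_1|^q+|f(y)-\bar f_2|^q\big)\le(1+o(1))\rho n_* .
\]
Hence $\mu a\le1$ and $\mu b\le1$, so $(a,b,\mu)\in\mathcal P$.

\emph{Step 2: the test function.} Choose $T\in((1-\eps)T_p,T_p)$ and take the curves of Lemma~\ref{lem:barrier}. Fix $\eta$ so small that (iii) holds and $T-\eta>(1-\eps)T_p$. Below, $C$ denotes constants that depend on these choices only.

For $x\in V_i$, define a sign $\sigma_x$ and a time $\tau_x\ge0$ by $f(x)=s_i^{\sigma_x}(\tau_x)$, taking either sign if $f(x)=z_i$. Put $\omega_x=\omega_i^{\sigma_x}(\tau_x)$ and
\[
\beta=\frac1{\kappa_p\rho^\alpha},\qquad h(x)=e^{\beta\tau_x/2},\qquad\Psi(x)=\sigma_x\int_0^{\tau_x}\beta e^{\beta\tau}\,\omega_i^{\sigma_x}(\tau)^{-q}\,d\tau .
\]
On each cluster $\Psi$ is an increasing function of $f$. Since $\beta\to\infty$, property (ii) gives
\begin{equation}\label{eq:psi}
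|\Psi(x)|\le(1+o(1))\,\omega_x^{-q}h(x)^2,\qquad|f(x)|\le Ce^{K\tau_x},\qquad\omega_x\ge e^{K\tau_x}/C .
\end{equation}
We estimate $\langle\Diso f,\Psi\rangle$ from both sides.

\emph{Step 3: the estimate from below.} Let $x,y\in V_i$ with $\tau_y\le\tau_x$, and put $\ell=\min\{\beta(\tau_x-\tau_y),\sqrt\beta\}$. On $[\tau_x-\ell/\beta,\tau_x]$ the speed $\omega_i^{\sigma_x}$ equals $(1+o(1))\omega_x$. Whether or not $\sigma_y=\sigma_x$, integration over this interval gives
\[
|f(x)-f(y)|\ge(1-o(1))\,\omega_x\ell/\beta,\qquad|\Psi(x)-\Psi(y)|\ge(1-o(1))\,\omega_x^{-q}(1-e^{-\ell})h(x)^2 .
\]
By \eqref{eq:kappa},
\[
(\ell/\beta)^q(1-e^{-\ell})=\rho\,(\kappa_p\ell)^q(1-e^{-\ell})\ge\rho\tanh(\ell/4)(1-e^{-\ell})=\rho\,(1-e^{-\ell/2})^2 .
\]
In both cases of the minimum defining $\ell$ we have $(1-e^{-\ell/2})h(x)\ge(1-o(1))(h(x)-h(y))$. Therefore
\[
\varphi\big(f(x)-f(y)\big)\big(\Psi(x)-\Psi(y)\big)\ge(1-o(1))\,\rho\,\big(h(x)-h(y)\big)^2 .
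\]
Let $\bar h_i$ be the mean of $h$ on $V_i$. Summing over the edges inside clusters and using $\lambda=1$, we obtain
\begin{equation}\label{eq:below}
\langle\Diso f,\Psi\rangle\ge(1-o(1))\,\rho\,\big(\|h\|_2^2-n_1\bar h_1^2-n_2\bar h_2^2\big).
\end{equation}

\emph{Step 4: the estimate from above.} For $x\in V_i$ the eigenvalue equation reads
\[
\sigma_x\Diso f(x)=\sigma_x\nu\varphi(f(x))+\sum_{y\notin V_i}w_{xy}\,\sigma_x\varphi\big(f(y)-f(x)\big).
\]
By \eqref{eq:psi}, $\nu\varphi(f(x))=\rho\,\varphi(\mu f(x))+o(\rho)\omega_x^q$. If $y\notin V_i$ and $\tau_y\le\tau_x+\eta$, then $\sigma_xf(y)\le\sigma_xs_{3-i}^{\sigma_x}(\tau_x+\eta)$. We bound the eigenvalue term and these neighbors together by (iii), and the other neighbors by \eqref{eq:psi}:
\[
\sigma_x\Diso f(x)\le(1-\eta+o(1))\,\rho\,\omega_x^q+C\sum_{y\notin V_i:\ \tau_y>\tau_x+\eta}w_{xy}e^{qK\tau_y}.
\]
Multiply by $|\Psi(x)|$. By \eqref{eq:psi}, a term of the last sum then becomes at most
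\[
Cw_{xy}\,e^{-(\beta-qK)(\tau_y-\tau_x)}h(y)^2=o(1)\,w_{xy}h(y)^2 .
\]
The inter-cluster degree of $y$ is also at most $\rho$. So summing over $x$ gives
\begin{equation}\label{eq:above}
\langle\Diso f,\Psi\rangle\le(1-\eta+o(1))\,\rho\,\|h\|_2^2 .
\end{equation}

\emph{Step 5: conclusion.} By \eqref{eq:below} and \eqref{eq:above}, $(\eta-o(1))\|h\|_2^2\le n_1\bar h_1^2+n_2\bar h_2^2$. By \eqref{eq:typical}, only $o(n_i)$ vertices of $V_i$ have $\tau_x>\eta$. Applying the Cauchy--Schwarz inequality to these vertices gives
\[
n_i\bar h_i^2\le2n_ie^{\beta\eta}+o(1)\|h\|_2^2 .
\]
Hence eventually $\|h\|_2^2\le3\eta^{-1}ne^{\beta\eta}$. By (i) we can choose a threshold strictly between $s_2^+(T)$ and $s_1^-(T)$. Every vertex that it misclassifies has $\tau_x>T$, so
\[
\err(f)\le e^{-\beta T}\|h\|_2^2\le3\eta^{-1}ne^{-\beta(T-\eta)} .
\]
Since $\beta T_p=(c_p/\rho)^\alpha$ and $T-\eta>(1-\eps)T_p$, this contradicts the choice of the sequence.
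\end{proof}

For the lower bound we build one tail for each of the four curves.

\begin{proof}[\bf Proof of Theorem~\ref{thm:exponent}(b)]
\emph{Step 1: parameters.} For a fixed value of $z+b\in(0,1)$, both integrals in \eqref{eq:tau} are continuous on $\mathcal P$. So $T_p$ is also the infimum of $\tau^*$ over the triples with $a,b,\mu>0$ and $\mu\max\{a,b\}<1$. For $\ell>0$ and $A>(1-e^{-\ell/2})^{-2}$ put
\[
\vartheta=\big(A(1-e^{-\ell})\big)^{-\alpha}.
\]
As $A$ decreases to its lower bound, $\vartheta$ tends to $\tanh(\ell/4)^\alpha$. By \eqref{eq:kappa} we can therefore fix such a triple, a time $T>\tau^*(a,b,\mu)$, and $\ell$ and $A$, with
\begin{equation}\label{eq:choice}
T\ell/\vartheta<(1+\eps)\,T_p/\kappa_p=(1+\eps)\,c_p^\alpha .
\end{equation}

\emph{Step 2: the model.} Let $J=\lceil T/(\vartheta\rho^\alpha)\rceil$ and $m_j=\lceil\rho^2ne^{-j\ell}\rceil$. By \eqref{eq:choice} and the assumption on $n$, for small $\rho$,
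\begin{equation}\label{eq:mJ}
m_J\ge\rho^{-1}n\exp\big(-(1+\eps)(c_p/\rho)^\alpha\big)\ge\rho^{-1}.
\end{equation}
So $m_j/m_{j-1}\to e^{-\ell}$ uniformly in $2\le j\le J$ as $\rho\to0$.

Give each of the two clusters a \emph{light} tail with masses $m_j$ and a \emph{heavy} tail with masses $\lceil1/\rho\rceil m_j$. Join node $j$ of each light tail to node $j$ of the heavy tail of the other cluster by an edge of weight $\rho m_j$. Thus $\gamma=1$ on the light tails and $\gamma\le\rho$ on the heavy ones. All tails together have mass $O(\rho n)$. Divide the remaining mass into root masses $N_1,N_2$ with $N_1/N_2\to(b/a)^q$, and join the roots by an edge of weight $\rho(\mu a)^qN_1$. Since $\mu a<1$ and $\mu b<1$, (M1) and (M2) hold for small $\rho$.

\emph{Step 3: the scaling limit.} Take any sequence $\rho\to0$, any admissible values of $n$, and any limit eigenvectors $f$. On each tail, place the value $f_j$ at time $j\vartheta\rho^\alpha$ and interpolate linearly. By \eqref{eq:flux}, the slope of the $j$th piece is
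\[
\varphi^{-1}\left((1-e^{-\ell})\sum_{l=j}^J\frac{m_l}{m_j}\Big(\frac\nu\rho\,\varphi(f_l)+\gamma\,\varphi(f_l'-f_l)\Big)\right).
\]
These slopes are bounded. Along a subsequence, $(\nu/\rho)^\alpha\to\mu'$ and the four functions converge uniformly on $[0,T]$. The coefficients $(1-e^{-\ell})m_l/m_j$ decay geometrically in $l-j$, and at any fixed time before $T$ their sum tends to $1$. By dominated convergence, the limit $s$ of a light tail and the limit $s'$ of the heavy tail joined to it satisfy
\begin{equation}\label{eq:limit}
\frac{ds'}{d\tau}=\mu's',\qquad\frac{ds}{d\tau}=\varphi^{-1}\big(\varphi(\mu's)+\varphi(s'-s)\big).
\end{equation}

Let $y_1,y_2$ be the limits of the root values. They are not both zero, since otherwise Gr\"onwall's inequality would make all four curves vanish, contrary to $\osc f=1$. The second equation in \eqref{eq:model} gives $b^q\varphi(y_1)+a^q\varphi(y_2)=0$. So after multiplying $f$ by a fixed nonzero number we have $(y_1,y_2)=(a,-b)$. Summing the first equation in \eqref{eq:model} over cluster 1 and dividing by $\rho N_1$ gives $(\mu a)^q=(\mu'a)^q$ in the limit. Hence $\mu'=\mu$.

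By \eqref{eq:limit} the heavy tails converge to $ae^{\mu\tau}$ and $-be^{\mu\tau}$. The limits of the light tails, multiplied by $e^{-\mu\tau}$, then follow \eqref{eq:zeta}. They meet inside $(-b,a)$ at time $\tau^*<T$, moving in opposite directions with positive speeds. So just after $\tau^*$ the light tail of cluster 1 lies strictly below the light tail of cluster 2.

\emph{Step 4: conclusion.} The sequence in Step 3 was arbitrary. So for all small $\rho$ and all admissible $n$, every limit eigenvector has the following property up to sign. Root 1 lies strictly above root 2, while some light node of cluster 1 lies strictly below some light node of cluster 2. By Lemma~\ref{lem:model}, for large $H$ every second eigenvector of $G_H$ has this property, with whole cliques in place of nodes. Every level set then differs from each of $V_1$ and $V_2$ by at least one whole clique. Thus $\err(f)\ge m_J$, and \eqref{eq:mJ} completes the proof.
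\end{proof}

\subsection{Proof for Section~\ref{s:main3}}
\begin{proof}[\bf Proof of Theorem~\ref{thm:mbo}]
The Laplacian of the inter-cluster edges has its spectrum in $[0,2\delta]$. By Weyl's inequality $\lambda\le\lambda_{k+1}(L)\le\lambda+2\delta$, and so
\[
7\delta\le\theta\le\tfrac15\lambda\,(40\log_2n)^{-q}.
\]
As in the proof of Theorem~\ref{thm:upper}, it suffices to consider one split of a connected union $S$ of at least two clusters.

The Fiedler vector satisfies $\E_2(u_+)\le\langle\Delta_2u,u_+\rangle\le2\delta\|u_+\|_2^2$ on $G[S]$. If every cluster had at most $3/4$ of its vertices in $\{u>0\}$, then \eqref{eq:poincare} would give $\E_2(u_+)\ge\frac\lambda4\|u_+\|_2^2$, which is impossible since $r<1/8$. The same applies to $-u$. So initially one cluster has more than $3/4$ of its vertices in $B$, and another has more than $3/4$ outside $B$.

Consider one round. The minimizer is unique and takes values in $[0,1]$, because truncation does not increase the objective. It satisfies $\Delta_pf=\theta\varphi(\ones_B-f)$, so $\|\Diso f\|_\infty\le\theta+\delta\le\frac54\theta$. By Theorem~\ref{thm:linf}, its oscillation on each cluster is at most
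\[
2(5\theta/\lambda)^\alpha\log_2n\le\tfrac1{20}.
\]
Suppose that at least $3/4$ of a cluster $V_i$ lies in $B$. If $f\le3/5$ throughout $V_i$, then summing the equation over $V_i$ gives
\[
\delta\ge\theta\Big(\tfrac34\big(\tfrac25\big)^q-\tfrac14\big(\tfrac35\big)^q\Big)\ge\tfrac3{20}\theta>\delta ,
\]
a contradiction. So $f>0.55$ throughout $V_i$, and $V_i$ is contained in the new $B$. By symmetry, a cluster with at least $3/4$ of its vertices outside $B$ is disjoint from the new $B$.

It follows that $B$ and $S\setminus B$ stay nonempty, and that a cluster which is not split in some round is never split again. In each round, whatever happened before, the random threshold splits a given cluster with probability at most $(1/20)/(1/10)=1/2$. After $t$ rounds, $B$ is therefore a union of clusters except with probability at most $k2^{-t}$. A union bound over the $k-1$ splits completes the proof.
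\end{proof}

\end{document}
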